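# An Acceleration Threshold for the Kou–Dai Restart Direction with Over-Relaxed Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified self-scaling memoryless BFGS method of Kou and Dai (J Optim Theory Appl, 165, 209–224, 2015) restarts along the negative gradient with a fraction $\zeta$ of its component along the previous direction removed. We ask how much this direction can gain over steepest descent. We use it at every iteration, with a fixed multiple of the exact stepsize, and cap $\zeta$ so that the sufficient descent condition holds with constant $1/2$. The cap never acts if $\zeta\le1/2$. Consider strictly convex quadratics with condition number at most $\kappa$, in the worst case over the starting point and the initial previous direction. With the best multiple, the asymptotic number of iterations per digit is of order $\kappa$ for $\zeta<1/2$, $\kappa^{2/3}$ for $\zeta=1/2$, and $\kappa^{1/2}$ for $\zeta>1/2$. In the first two cases the leading constants are found. For $\zeta=1$ and any over-relaxation, the convergence factor is given exactly by Young's equation for successive over-relaxation, and its minimum is the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. With a Goldstein line search, the method converges globally for functions that are bounded below and have Lipschitz gradients. If the line search tolerance tends to zero, the asymptotic upper bounds extend to nondegenerate minimizers of twice continuously differentiable functions.

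**Keywords** Unconstrained optimization · Restart direction · Conjugate gradient method · Over-relaxation · Sufficient descent condition · Rate of convergence

**Mathematics Subject Classification** 65K05 · 90C30 · 65F10

## 1 Introduction

A nonlinear conjugate gradient method needs a direction to fall back on when its parameter becomes too small. The classical choice is the negative gradient. Following a truncation introduced in [2], Kou and Dai [1] restart their modified self-scaling memoryless BFGS (SSML-BFGS) method along

$$\mathbf d_{k+1}=-\mathbf g_{k+1}+\zeta\,\frac{\mathbf g_{k+1}^T\mathbf d_k}{\|\mathbf d_k\|^2}\,\mathbf d_k,\qquad 0<\zeta<1. \tag{1}$$

After an exact line search, the second term vanishes. Kou and Dai expect it to help after an inexact search, report that their tests support this, and suggest $\zeta=0.1$. Their convergence theory does not show any gain from it.

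This paper determines how large the gain can be. To isolate the effect of (1), we use it at every iteration and take $1+r$ times the exact stepsize, where $r\in(-1,1)$ is fixed. We also borrow rule (18) of [1], which reduces a parameter just enough to ensure sufficient descent. We apply it to $\zeta$ with the descent constant $1/2$, so that it acts only when $\zeta>1/2$. The resulting method is monotone, and its directions stay within $45^\circ$ of the negative gradient.

Let $\rho^*(\zeta,\kappa)$ be the worst-case convergence factor for the best $r$, over strictly convex quadratics with condition number at most $\kappa$, all starting points and all initial previous directions. We prove the following, where $\zeta$ is fixed and $\kappa\to\infty$.

| Range of $\zeta$ | $1-\rho^*(\zeta,\kappa)$ |
|---|---|
| $0\le\zeta<1/2$ | $(2+o(1))/((1-2\zeta)\kappa)$ |
| $\zeta=1/2$ | $(1+o(1))\,(54/\kappa^2)^{1/3}$ |
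| $1/2<\zeta<1$ | between $\frac14\sqrt{(2\zeta-1)/\kappa}$ and $(4+o(1))\sqrt{(2\zeta-1)/\kappa}$ |
| $\zeta=1$ | exactly $2/(\sqrt\kappa+1)$, for every $\kappa>1$ |

Thus (1) does improve on steepest descent. The suggested value $\zeta=0.1$ saves one fifth of the iterations in this sense, whereas $\zeta\ge1/2$ changes their order.

When $\mathbf g_{k+1}^T\mathbf d_k>0$, formula (1) is also the deflected direction that Camerini, Fratta and Maffioli [3] proposed for subgradient methods. The case $\zeta=0$ is relaxed steepest descent [4, 5] and is included only for comparison. Over-relaxed steps have been used to align the gradient with an eigenvector, which other steps then exploit [6, 7]. Here every step follows the same rule. We know of no earlier analysis in which (1) improves the order of the iteration count.

The factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is optimal for first-order methods on quadratics of unrestricted dimension [8]. It is attained by the heavy ball method [9], which uses both ends of the spectrum and can fail on nonquadratic strongly convex functions [10]. Goujaud, Taylor and Dieuleveut [11] obtain an optimal adaptive variant for quadratics from the optimal function value. Van Scoy and Lessard [12] give a method without line searches that converges globally on smooth strongly convex $C^2$ functions, with a factor close to $1-\sqrt{2/\kappa}$. At the price of a line search, our method with $\zeta=1$ converges globally on that class with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Its dependence on $r$ is the one found by Young [13] for successive over-relaxation (SOR) on consistently ordered matrices, although we assume no matrix structure.

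Two familiar ideas enter the proofs. We follow the slope $\mathbf g_k^T\mathbf d_k/\|\mathbf d_k\|$, which corresponds to Joachimsthal's integral for billiards in an ellipsoid [14]. We also add to the objective a cross term of the kind used in Lyapunov functions for momentum methods.

Section 2 collects preliminaries, and Sect. 3 describes the method. Quadratic functions are treated in Sect. 4 and general functions in Sect. 5. The last section lists what remains open.

## 2 Preliminaries

We consider $\min f(\mathbf x)$ over $\mathbf x\in\mathbb R^n$ and iterations $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$. We write $\mathbf g_k=\nabla f(\mathbf x_k)$, $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$, $\mathbf y_k=\mathbf g_{k+1}-\mathbf g_k$ and $\mathbf u_k=\mathbf d_k/\|\mathbf d_k\|$. The norm is Euclidean.

**Assumption 2.1** The function $f$ is bounded below, and its gradient is Lipschitz continuous with constant $L_f$.

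The method of [1] switches to (1) when

$$\beta_k(\tau_k)=\frac{\mathbf g_{k+1}^T\mathbf y_k}{\mathbf d_k^T\mathbf y_k}-\Big(\tau_k+\frac{\|\mathbf y_k\|^2}{\mathbf s_k^T\mathbf y_k}\Big)\frac{\mathbf g_{k+1}^T\mathbf s_k}{\mathbf d_k^T\mathbf y_k} \tag{2}$$

is smaller than the coefficient of $\mathbf d_k$ in (1). Its scaling parameter satisfies $\tau_k\ge\mathbf s_k^T\mathbf y_k/\|\mathbf s_k\|^2$. The next lemma shows that overshooting steps readily cause this switch, which motivates our study of them.

**Lemma 2.1** *Suppose that $\mathbf g_k^T\mathbf d_k<0<\mathbf g_{k+1}^T\mathbf d_k$ and $\tau_k\ge\mathbf s_k^T\mathbf y_k/\|\mathbf s_k\|^2$. If $\vartheta$ is the angle between $\mathbf g_{k+1}$ and $\mathbf d_k$, then*

$$\beta_k(\tau_k)\le\Big(\frac{\tan^2\vartheta}{4}-1\Big)\frac{\mathbf g_{k+1}^T\mathbf d_k}{\|\mathbf d_k\|^2}.$$

*In particular, the truncation is active whenever $\vartheta\le\arctan 2\approx63^\circ$.*

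*Proof* Write $\mathbf g_k=-J\mathbf u_k+\mathbf v'$ and $\mathbf g_{k+1}=rJ\mathbf u_k+\mathbf v$, where $r,J>0$ and $\mathbf v,\mathbf v'\perp\mathbf u_k$. Then (2) gives

$$\beta_k(\tau_k)\le\frac{(\mathbf v+r\mathbf v')^T(\mathbf v-\mathbf v')}{(1+r)^2J\|\mathbf d_k\|}-\frac{rJ}{\|\mathbf d_k\|}.$$

The inequality $4\mathbf a^T\mathbf b\le\|\mathbf a+\mathbf b\|^2$ yields $4r(\mathbf v+r\mathbf v')^T(\mathbf v-\mathbf v')\le(1+r)^2\|\mathbf v\|^2$. Since $\|\mathbf v\|=rJ\tan\vartheta$, the result follows. □

For a strictly convex quadratic, we may assume after a translation that

$$f(\mathbf x)=\tfrac12\mathbf x^T\mathbf A\mathbf x,\qquad \mu\mathbf I\preceq\mathbf A\preceq L\mathbf I,\qquad \kappa=L/\mu>1. \tag{3}$$

We use the constants

$$\theta=\frac{\kappa-1}{\kappa+1},\qquad T=\frac{\kappa-1}{2\sqrt\kappa},\qquad K=\frac{1+\sqrt{1+T^2}}2=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.$$

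Note that $\theta=T/\sqrt{1+T^2}$. The Kantorovich inequality states that $(\mathbf z^T\mathbf A\mathbf z)(\mathbf z^T\mathbf A^{-1}\mathbf z)\le(1+T^2)\|\mathbf z\|^4$ for all $\mathbf z$.

**Lemma 2.2** *Let $\mathbf x\ne0$, $\mathbf g=\mathbf A\mathbf x$ and $\|\mathbf u\|=1$. Put $F=\mathbf x^T\mathbf g$, $W=(\mathbf x^T\mathbf u)(\mathbf g^T\mathbf u)$ and $C=(\mathbf g^T\mathbf u)^2/(F\,\mathbf u^T\mathbf A\mathbf u)$. Let $\varphi\in[0,\pi/2]$ be the angle between the lines spanned by $\mathbf g$ and $\mathbf u$. Then*

$$|W/F-C|\le T\sqrt{C(1-C)},\qquad |W|\le KF, \tag{4}$$

$$W\le(1+T\sin\varphi)F. \tag{5}$$

*Proof* Let $R=\mathbf u^T\mathbf A\mathbf u$ and $\hat{\mathbf x}=\mathbf x-(\mathbf g^T\mathbf u/R)\mathbf u$. Then $\hat{\mathbf x}^T\mathbf A\mathbf u=0$, $\hat{\mathbf x}^T\mathbf A\hat{\mathbf x}=(1-C)F$, and $W=CF+(\hat{\mathbf x}^T\mathbf u)(\mathbf g^T\mathbf u)$. The Cauchy–Schwarz and Kantorovich inequalities give

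$$(\hat{\mathbf x}^T\mathbf u)^2=\big(\hat{\mathbf x}^T\mathbf A(\mathbf A^{-1}\mathbf u-\mathbf u/R)\big)^2\le(1-C)F\,(\mathbf u^T\mathbf A^{-1}\mathbf u-1/R)\le(1-C)FT^2/R.$$

This proves the first part of (4). The second part follows by maximizing over $C\in[0,1]$.

The Kantorovich inequality with $\mathbf z=\mathbf A^{1/2}\mathbf x$ shows that the component of $\mathbf x$ orthogonal to $\mathbf g$ has norm at most $TF/\|\mathbf g\|$. Hence $|\mathbf x^T\mathbf u|\le(\cos\varphi+T\sin\varphi)F/\|\mathbf g\|$, which gives (5). □

## 3 The Over-Relaxed Restart Method

**Algorithm 3.1**

*Step 0.* Choose $\zeta\in[0,1]$, $r\in(-1,1)$, $\mathbf x_1\in\mathbb R^n$, and a vector $\mathbf u_0$ that is either a unit vector or zero. Set $k:=1$.

*Step 1.* If $\mathbf g_k=0$, stop. Otherwise compute

$$h_k=\mathbf g_k^T\mathbf u_{k-1},\qquad \zeta_k=\min\Big\{\zeta,\frac{\|\mathbf g_k\|^2}{2h_k^2}\Big\},\qquad \mathbf d_k=-\mathbf g_k+\zeta_kh_k\mathbf u_{k-1}, \tag{6}$$

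with $\zeta_k=\zeta$ if $h_k=0$. Set $\mathbf u_k=\mathbf d_k/\|\mathbf d_k\|$.

*Step 2.* Find $\alpha_k>0$ such that

$$\delta_k:=\frac{f(\mathbf x_k+\alpha_k\mathbf d_k)-f(\mathbf x_k)}{\alpha_k\mathbf g_k^T\mathbf d_k} \tag{7}$$

equals, or approximates, $\delta=(1-r)/2$.

*Step 3.* Set $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$ and $k:=k+1$. Go to Step 1.

The vector $\mathbf u_0$ represents the direction in use before the first restart. The choice $\mathbf u_0=0$ gives $\mathbf d_1=-\mathbf g_1$. The number $\zeta_k$ is the largest value not exceeding $\zeta$ for which $\mathbf g_k^T\mathbf d_k\le-\frac12\|\mathbf g_k\|^2$. Since $|h_k|\le\|\mathbf g_k\|$, we have $\zeta_k=\zeta$ whenever $\zeta\le1/2$.

For quadratics we always take $\delta_k=\delta$, that is,

$$\alpha_k=-(1+r)\frac{\mathbf g_k^T\mathbf d_k}{\mathbf d_k^T\mathbf A\mathbf d_k}. \tag{8}$$

This stepsize satisfies the strong Wolfe conditions with the constants $(1-r)/2$ and $|r|$. The accuracy required for general functions is specified in Sect. 5.

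Define

$$J_k=-\mathbf g_k^T\mathbf u_k,\qquad t_k=\frac{h_k}{\|\mathbf d_k\|},\qquad q_k=1+\zeta_k(1-\zeta_k)t_k^2,$$

and let $\varphi_k$ be the angle between $\mathbf d_k$ and $-\mathbf g_k$.

**Lemma 3.1** *For any differentiable $f$, the direction (6) is nonzero and satisfies*

$$-\mathbf g_k^T\mathbf d_k=q_k\|\mathbf d_k\|^2\ge\tfrac12\|\mathbf g_k\|^2,\qquad \tfrac12\|\mathbf g_k\|^2\le J_k^2\le\|\mathbf g_k\|^2. \tag{9}$$

*Moreover, $(1-\zeta_k)|t_k|\le1$ and $\zeta_k|t_k|\le1$, with $\zeta_k|t_k|=1$ if $\zeta_k<\zeta$. Finally,*

$$\frac{h_k}{J_k}=\frac{t_k}{q_k}=1-\frac{(1-\zeta_kt_k)(1-(1-\zeta_k)t_k)}{q_k}\le1, \tag{10}$$

$$\sin\varphi_k\le\zeta_k\sqrt{1-(1-\zeta_k)^2t_k^2}. \tag{11}$$

*Proof* By (6),

$$-\mathbf g_k^T\mathbf d_k=\|\mathbf g_k\|^2-\zeta_kh_k^2\ge\tfrac12\|\mathbf g_k\|^2,\qquad \|\mathbf d_k\|^2=\|\mathbf g_k\|^2-\zeta_k(2-\zeta_k)h_k^2.$$

These relations give $J_k=q_k\|\mathbf d_k\|$ and (9). They also give

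$$\|\mathbf d_k\|^2-\zeta_k^2h_k^2=\|\mathbf g_k\|^2-2\zeta_kh_k^2. \tag{12}$$

The right side is nonnegative, and it is zero if $\zeta_k<\zeta$. Next, $\mathbf u_k^T\mathbf u_{k-1}=-(1-\zeta_k)t_k$, so $(1-\zeta_k)|t_k|\le1$. Relation (10) follows by expanding the product.

The component of $\mathbf g_k=-\mathbf d_k+\zeta_kh_k\mathbf u_{k-1}$ orthogonal to $\mathbf u_k$ has norm $\zeta_k|h_k|\sqrt{1-(1-\zeta_k)^2t_k^2}$. This proves (11). □

For the quadratic (3), put $\varepsilon=1-r$ and

$$F_k=\mathbf x_k^T\mathbf A\mathbf x_k,\qquad R_k=\mathbf u_k^T\mathbf A\mathbf u_k,\qquad W_k=(\mathbf x_k^T\mathbf u_k)(\mathbf g_k^T\mathbf u_k),\qquad Z_k=F_k-\varepsilon W_k.$$

By (8), $\|\mathbf s_k\|=(1+r)J_k/R_k$. Hence

$$h_{k+1}=rJ_k,\qquad F_k-F_{k+1}=\varepsilon J_k\|\mathbf s_k\|=(1-r^2)J_k^2/R_k. \tag{13}$$

In particular, the iteration does not terminate if $r>0$ and $\mathbf x_1\ne0$. By (9), we also have

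$$\tfrac12\mu F_k\le J_k^2\le LF_k. \tag{14}$$

The next lemma is the source of the acceleration.

**Lemma 3.2** *Let $f$ be given by (3), and let $\zeta>0$ and $0<r<1$. Put $b_k=\zeta_kq_k=\zeta_k+(1-\zeta_k)(\zeta_kt_k)^2$. Then*

$$Z_{k+1}\le rZ_k+\varepsilon\Big(\frac1{b_{k+1}}-1\Big)W_{k+1}. \tag{15}$$

*We have $b_k\le1$, with equality if $\zeta=1$ or $\zeta_k<\zeta$.*

*Proof* Note that $W_k=-J_k\mathbf x_k^T\mathbf u_k=-q_k\mathbf x_k^T\mathbf d_k$. By (6) and (13),

$$\frac{W_{k+1}}{q_{k+1}}=F_{k+1}-\zeta_{k+1}rJ_k\big(\mathbf x_k^T\mathbf u_k+\|\mathbf s_k\|\big)=F_{k+1}+\frac{\zeta_{k+1}r}{\varepsilon}(F_{k+1}-Z_k).$$

Therefore

$$rZ_k=\Big(r+\frac{\varepsilon}{\zeta_{k+1}}\Big)F_{k+1}-\frac{\varepsilon W_{k+1}}{b_{k+1}}.$$

Since $r+\varepsilon/\zeta_{k+1}\ge1$, this gives (15). The last assertion follows from Lemma 3.1. □

## 4 Convergence Rates for Quadratic Functions

Define

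$$\rho(\zeta,r,\kappa)=\sup\ \limsup_{k\to\infty}\|\mathbf x_k\|^{1/k},\qquad \rho^*(\zeta,\kappa)=\inf_{-1<r<1}\rho(\zeta,r,\kappa).$$

The supremum is over all dimensions, all matrices in (3), and all $\mathbf x_1$ and $\mathbf u_0$. A terminating run contributes zero.

We begin with explicit slow runs. Call a real number $t$ *admissible* if $(1-\zeta)|t|\le1$ and $-1<\zeta t<\theta$. For such $t$, define $z(t)\in(0,1)$ and $r(t)$ by

$$\frac{1-z(t)}{1+z(t)}=\frac{1+\zeta t}{\kappa(1-\zeta t)},\qquad r(t)=\frac{t\,z(t)}{1+\zeta(1-\zeta)t^2}. \tag{16}$$

The factorization in (10) shows that $|r(t)|\le z(t)$.

**Lemma 4.1** *We have $\rho(\zeta,r,\kappa)\ge|r|$ for every $r$, and $\rho(\zeta,r(t),\kappa)\ge z(t)$ for every admissible $t$. If $t_0>0$ is admissible, then $\rho^*(\zeta,\kappa)\ge r(t_0)$.*

*Proof* In one dimension, $x_{k+1}=-rx_k$. This proves the first assertion.

For the second, let $z=z(t)$ and $m=\zeta t$. Choose $a,b$ with $a^2+b^2=1$ and $b^2-a^2=(1-\zeta)t$. Put

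$$\mathbf A=\operatorname{diag}\big((1-z)(1-m),\,(1+z)(1+m)\big),$$

which has condition number $\kappa$. For $k\ge0$, put

$$\mathbf d_k=z^k\big(a,\,(-1)^kb\big)^T,\qquad \mathbf g_k=-z^k\big((1-m)a,\,(-1)^k(1+m)b\big)^T,\qquad \mathbf x_k=\mathbf A^{-1}\mathbf g_k.$$

Substitution gives

$$\mathbf x_{k+1}=\mathbf x_k+\mathbf d_k,\qquad \mathbf d_{k+1}=-\mathbf g_{k+1}+zm\,\mathbf d_k,$$

$$\mathbf g_{k+1}^T\mathbf d_k=z^{2k+1}t,\qquad -\mathbf g_k^T\mathbf d_k=z^{2k}\big(1+\zeta(1-\zeta)t^2\big).$$

Thus the directions obey (1), and the unit stepsize is (8) with $r=r(t)$. Since $|m|<1$, identity (12) shows that the cap is inactive. This is therefore a run of Algorithm 3.1 with $\mathbf u_0=\mathbf d_0$, and its convergence factor is $z$.

Finally, $z(t)$ is nonincreasing in $t$, so $r(-t_0)\le-r(t_0)$. If $|r|\le r(t_0)$, continuity gives $t\in[-t_0,t_0]$ with $r(t)=r$. Then $\rho(\zeta,r,\kappa)\ge z(t)\ge z(t_0)\ge r(t_0)$. If $|r|>r(t_0)$, the first assertion applies. □

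For $\zeta=1$, the rate can be computed exactly. Let

$$r_*=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2=1-\frac1K.$$

**Theorem 4.1** *For $0<r<1$, the number $\rho(1,r,\kappa)$ is the largest modulus of the roots of*

$$P(z)=z^2-(1+r)\,\theta z+r. \tag{17}$$

*In particular, $\rho(1,r,\kappa)=\sqrt r$ for $r\ge r_*$, and*

$$\rho^*(1,\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*If $r>r_*$ and $\mathbf d_1=-\mathbf g_1$, then for all $k\ge1$,*

$$f(\mathbf x_k)\le\frac{1-r_*}{r-r_*}\,r^k f(\mathbf x_1). \tag{18}$$

*Proof* Lemma 3.2 gives $Z_k\le r^{k-1}Z_1$. By (4),

$$Z_k\ge(1-\varepsilon K)F_k=\frac{r-r_*}{1-r_*}F_k.$$

If $\mathbf d_1=-\mathbf g_1$, then $W_1=F_1$ and $Z_1=rF_1$. This proves (18).

Now let $r\in(0,1)$ be arbitrary, and put $\omega_k=F_{k+1}/F_k$. By (13), $\omega_k=1-(1-r^2)C_k$, where $C_k=J_k^2/(R_kF_k)$. The first part of (4) therefore gives

$$(1+r)\frac{Z_k}{F_k}\ge H(\omega_k),\qquad H(\omega):=\omega+r-T\sqrt{(1-\omega)(\omega-r^2)}.$$

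Since $(1-\omega)(\omega-r^2)=(1+r)^2\omega-(\omega+r)^2$, we have $H(\omega)>0$ exactly when $P(\sqrt\omega)>0$.

Let $\bar z\in[\sqrt r,1)$ be the largest modulus of the roots of $P$, and fix $\varrho\in(\bar z,1)$. Then $H$ has a positive minimum on $[\varrho^2,1]$. Hence there is a constant $M$ such that $\omega_k\ge\varrho^2$ implies $F_k\le Mr^k\le M\varrho^{2k}$. In all cases,

$$F_{k+1}\le\max\{\varrho^2F_k,\ M\varrho^{2k}\}.$$

By induction, $F_k=O(\varrho^{2k})$. Thus $\rho(1,r,\kappa)\le\bar z$.

For the lower bound, first let $-1<r\le r_*$. Then $P$ has real roots $m\le z$ in $(-1,1)$. Their sum is $(1+r)\theta$, so $|m|\le z$ and $m<\theta$. Moreover,

$$\frac{(1+z)(1+m)}{(1-z)(1-m)}=\frac{P(-1)}{P(1)}=\kappa.$$

Thus $t=m$ is admissible, with $z(t)=z$ and $r(t)=r$. Lemma 4.1 gives $\rho(1,r,\kappa)\ge z$. The same identity and $m\le z$ show that $z\ge\sqrt{r_*}$.

If $r>r_*$, the roots of $P$ have modulus $\sqrt r$. Take $\mathbf A=\mathbf I$ on $\mathbb R^2=\mathbb C$, and put

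$$z=i\sqrt r,\qquad \mathbf x_k=z^k,\qquad \mathbf d_k=\frac{(z-1)z^k}{1+r}.$$

Then $\mathbf d_{k+1}=-\mathbf g_{k+1}+r\mathbf d_k$ and $\mathbf g_{k+1}^T\mathbf d_k=r\|\mathbf d_k\|^2$. Also

$$-\mathbf g_k^T\mathbf d_k=\|\mathbf d_k\|^2=\frac{r^k}{1+r}\ge\tfrac12\|\mathbf g_k\|^2.$$

This is a run of Algorithm 3.1 with $\alpha_k=1+r$ and factor $\sqrt r$. The formula for $\rho^*$ follows from the two cases. □

With $\lambda=z^2$ and $\omega=1+r$, equation $P(z)=0$ gives Young's relation $(\lambda+\omega-1)^2=\lambda\omega^2\theta^2$ [13]. The connection is visible for $n=2$. If the cap is omitted and no direction vanishes, consecutive directions are orthogonal, so the method is SOR in a fixed pair of axes. For $n>2$ the axes need not stay fixed, but the same formula holds.

For $\zeta<1$, the last term of (15) can be positive. When $\zeta>1/2$, it is offset by an increase of the slope $J_k$.

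**Theorem 4.2** *Let $1/2<\zeta\le1$ and $\eta=2\zeta-1$. Assume that $\eta\kappa\ge100$ and $0<1-r\le\sqrt{\eta/\kappa}$. Then every run on the quadratic (3) satisfies*

$$f(\mathbf x_k)\le4\sqrt\kappa\;r^{(k-1)/2}f(\mathbf x_1),\qquad k\ge1.$$

*Proof* Since $\kappa\ge100$ and $T\le\sqrt\kappa/2$, we have

$$\varepsilon K\le\frac{\sqrt\eta}{3},\qquad \varepsilon\Big(\frac1\eta+\frac T{\sqrt\eta}\Big)\le\frac35. \tag{19}$$

By (4), it follows that $\frac23F_k\le(1-\sqrt\eta/3)F_k\le Z_k\le\frac43F_k$.

Let $\gamma=rJ_k/J_{k+1}$. By (10) and (13), $0<\gamma\le1$. We claim that

$$\varepsilon\Big(\frac1{b_{k+1}}-1\Big)W_{k+1}\le\frac23(1-\gamma)Z_{k+1}. \tag{20}$$

This is clear if $b_{k+1}=1$. Otherwise $\zeta_{k+1}=\zeta$ and $m=\zeta t_{k+1}\in(0,1)$. Put $w=\zeta-(1-\zeta)m\ge\eta$. Then

$$1-b_{k+1}=(1-\zeta)(1-m^2),\qquad 1-\gamma=\frac{(1-m)w}{b_{k+1}}.$$

Hence

$$\frac1{b_{k+1}}-1=\frac{(1-\zeta)(1+m)}{w}(1-\gamma)\le\frac{1-\eta}{w}(1-\gamma).$$

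By (11), $\sin^2\varphi_{k+1}\le\zeta^2-(1-\zeta)^2m^2\le w$. Thus (5) gives $W_{k+1}\le(1+T\sqrt w)F_{k+1}$. Using (19), we bound the left side of (20) by

$$\frac35\cdot\frac{1-\eta}{1-\sqrt\eta/3}\,(1-\gamma)Z_{k+1}.$$

The inequality $\frac9{10}(1-s^2)\le1-s/3$ holds for all real $s$. Taking $s=\sqrt\eta$ proves (20).

Now (15), (20) and the weighted arithmetic–geometric mean inequality give

$$rZ_k\ge\Big(\frac13+\frac23\gamma\Big)Z_{k+1}\ge\gamma^{2/3}Z_{k+1}.$$

Equivalently,

$$Z_{k+1}J_{k+1}^{-2/3}\le r^{1/3}Z_kJ_k^{-2/3}.$$

By (14), $J_k^2/J_1^2\le2\kappa F_k/F_1$. Therefore

$$\frac{F_k}{F_1}\le2\,r^{(k-1)/3}\Big(\frac{2\kappa F_k}{F_1}\Big)^{1/3},$$

which rearranges to the assertion. □

For $\zeta\le1/2$, we use an averaging argument. It shows that, below a critical value of $1-r$, the minimum on the search line is negligible on average compared with the current function value.

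**Theorem 4.3** *Fix $\zeta\in[0,1/2]$ and $a\in(0,1)$. Let $r=e^{-\chi}$, where*

$$\chi=\frac{2a}{(1-2\zeta)\kappa}\quad\text{if }\zeta<\tfrac12,\qquad \chi=a\Big(\frac{54}{\kappa^2}\Big)^{1/3}\quad\text{if }\zeta=\tfrac12.$$

*Then $1-\rho(\zeta,r,\kappa)=(1+o(1))\chi$ as $\kappa\to\infty$.*

*Proof* Lemma 4.1 gives $\rho\ge r$, so only an upper bound is needed. All $o(1)$ terms below are uniform in $n$, $\mathbf A$, $\mathbf x_1$ and $\mathbf u_0$. Recall that $\zeta_k=\zeta$.

*Step 1: Recurrences.* The minimizer of $f$ on the $k$th search line is $\hat{\mathbf x}_k=(\mathbf x_{k+1}+r\mathbf x_k)/(1+r)$. With $\hat F_k=\hat{\mathbf x}_k^T\mathbf A\hat{\mathbf x}_k$, we have

$$F_k=\hat F_k+J_k^2/R_k,\qquad F_{k+1}=\hat F_k+r^2J_k^2/R_k. \tag{21}$$

Put $c=\zeta/(1-\zeta)\le1$, $D(S)=1-2\zeta+\zeta^2S$, and $\omega_k=F_{k+1}/F_k\in[r^2,1]$. For $k\ge2$, define

$$\mathbf v_k=\mathbf g_k-h_k\mathbf u_{k-1},\qquad \nu_k=\frac{\mathbf x_k^T\mathbf v_k}{F_k},\qquad \psi_k=\frac{\hat F_{k-1}}{F_k},\qquad S_k=1-(1-\zeta)^2t_k^2.$$

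Then $\psi_k\in[0,1]$, $S_k\in[0,1)$, and $(1-\zeta)q_k=1-\zeta S_k$. By (21),

$$r^2/\omega_k=1-(1-r^2)\psi_{k+1}\ge r^{2\psi_{k+1}}.$$

Hence

$$\log(\omega_k/r^2)\le2\chi\psi_{k+1}. \tag{22}$$

By (10), (13) and the inequality $\log x\ge1-1/x$,

$$\log\frac{J_k^2}{r^2J_{k-1}^2}=\log\frac{(1-\zeta S_k)^2}{1-S_k}\ge\frac{S_kD(S_k)}{(1-\zeta S_k)^2}\ge S_kD(S_k). \tag{23}$$

Next, $(1+r)\mathbf A\hat{\mathbf x}_k=\mathbf v_{k+1}+r(\mathbf g_k+J_k\mathbf u_k)$, and both terms on the right are orthogonal to $\mathbf u_k$. Taking the inner product with $\hat{\mathbf x}_k$ gives

$$(1+r)\hat F_k=\nu_{k+1}F_{k+1}+r(F_k-W_k).$$

Since $\mathbf d_k=-(1-\zeta)\mathbf g_k-\zeta\mathbf v_k$, we have $W_k=(1-\zeta S_k)(1+c\nu_k)F_k$. Therefore

$$(1+r)\omega_k\psi_{k+1}=\omega_k\nu_{k+1}-rc(1-\zeta S_k)\nu_k+r\zeta S_k. \tag{24}$$

*Step 2: Bounds on $\nu_k$.* As $\mathbf v_k\perp\mathbf u_{k-1}$,

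$$(\mathbf x_k^T\mathbf v_k)^2=(\hat{\mathbf x}_{k-1}^T\mathbf v_k)^2\le\psi_kF_k\|\mathbf v_k\|^2/\mu.$$

We have $\|\mathbf v_k\|^2\le LF_k$ and $(1-S_k)\|\mathbf v_k\|^2=(1-\zeta)^2S_kh_k^2$. Also, (21) gives $h_k^2\le L(1-\psi_k)F_k$. It follows that

$$|\nu_k|\le\sqrt\kappa,\qquad (1-S_k)\nu_k^2\le(1-\zeta)^2\kappa S_k\psi_k(1-\psi_k). \tag{25}$$

*Step 3: Averaging.* Fix a run, and let $\varrho=\limsup\|\mathbf x_k\|^{1/k}$. Choose a sequence of horizons along which this upper limit is attained. Pass to a subsequence along which the Cesàro means of the finitely many bounded sequences used below converge, and denote their limits by $\langle\cdot\rangle$. These limits are unchanged by a shift of the index and satisfy Hölder's inequality.

By (14), $\log(J_k^2/F_k)$ is bounded. Hence the left sides of (22) and (23) have the same mean, and

$$\varrho\le e^{-\chi(1-\langle\psi\rangle)},\qquad \langle SD(S)\rangle\le2\chi\langle\psi\rangle. \tag{26}$$

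In particular, $\langle S\rangle=o(1)$. It remains to prove that $\langle\psi\rangle=o(1)$.

Average (24), shifting the index in its first term on the right. We have $1-c(1-\zeta S)=D(S)/(1-\zeta)\in[0,1]$, and so

$$|\omega_{k-1}-rc(1-\zeta S_k)|\le\frac{D(S_k)}{1-\zeta}+2\chi.$$

Since $\chi\sqrt\kappa\to0$, we obtain

$$2\langle\psi\rangle\le\Big\langle\frac{D(S)|\nu|}{1-\zeta}\Big\rangle+o(1).$$

Fix $\sigma\in(0,1)$. By (25) and (26), the indices with $S_k>\sigma$ contribute at most $2\chi\sqrt\kappa/(\sigma D(\sigma))=o(1)$. Applying the second bound in (25) to the other indices gives

$$2\langle\psi\rangle\le\frac{M}{\sqrt{1-\sigma}}+o(1),\qquad M=\sqrt\kappa\,\Big\langle\mathbf 1_{\{S\le\sigma\}}D(S)\sqrt{S\psi(1-\psi)}\Big\rangle. \tag{27}$$

If $\zeta<1/2$, the Cauchy–Schwarz inequality and (26) yield

$$M\le\sqrt{\kappa D(\sigma)\langle SD(S)\rangle\langle\psi\rangle}\le2\sqrt{\frac{aD(\sigma)}{1-2\zeta}}\;\langle\psi\rangle.$$

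If $\zeta=1/2$, then $D(S)=S/4$ and $\langle S^2\rangle\le8\chi\langle\psi\rangle$. Hölder's inequality and $\psi(1-\psi)^2\le4/27$ yield

$$M\le\frac{\sqrt\kappa}4\langle S^2\rangle^{3/4}\langle\psi^2(1-\psi)^2\rangle^{1/4}\le\Big(\frac{8\kappa^2\chi^3}{27}\Big)^{1/4}\langle\psi\rangle=2a^{3/4}\langle\psi\rangle.$$

In both cases we can choose $\sigma$, depending only on $a$ and $\zeta$, so that the coefficient of $\langle\psi\rangle$ on the right of (27) is less than $2$. Thus $\langle\psi\rangle=o(1)$, and (26) completes the proof. □

We can now match the upper and lower bounds.

**Theorem 4.4** *Fix $\zeta\in[0,1)$ and let $\kappa\to\infty$.*

(i) *If $\zeta<1/2$, then $1-\rho^*(\zeta,\kappa)=(2+o(1))/((1-2\zeta)\kappa)$.*

(ii) *If $\zeta=1/2$, then $1-\rho^*(\zeta,\kappa)=(1+o(1))(54/\kappa^2)^{1/3}$.*

(iii) *If $\zeta>1/2$, then for all sufficiently large $\kappa$,*

$$\frac14\sqrt{\frac{2\zeta-1}{\kappa}}\le1-\rho^*(\zeta,\kappa)\le(4+o(1))\sqrt{\frac{2\zeta-1}\kappa}.$$

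*Proof* The lower bounds on $1-\rho^*$ in (i) and (ii) follow from Theorem 4.3 by letting $a\uparrow1$. In (iii), Theorem 4.2 with $\varepsilon=\sqrt{(2\zeta-1)/\kappa}$ gives $\rho^*\le r^{1/4}\le1-\varepsilon/4$.

For the upper bounds we apply Lemma 4.1. If $\zeta<1/2$ and $(1-2\zeta)\kappa>1$, then $t_0=1/(1-\zeta)$ is admissible, and

$$\rho^*\ge r(t_0)=z(t_0)=\frac{(1-2\zeta)\kappa-1}{(1-2\zeta)\kappa+1}.$$

If $\zeta\ge1/2$, take $t_0=(1-\Gamma)/\zeta$ with $2/(\kappa+1)<\Gamma<1$. By (16), $1-z(t_0)\le4/(\kappa\Gamma)$. The factorization in (10) then gives

$$1-r(t_0)\le\frac4{\kappa\Gamma}+\frac{\Gamma\,(2\zeta-1+(1-\zeta)\Gamma)}{\zeta+(1-\zeta)(1-\Gamma)^2}.$$

Choose $\Gamma=(4/\kappa)^{1/3}$ for (ii), and $\Gamma=2/\sqrt{(2\zeta-1)\kappa}$ for (iii). □

## 5 Convergence Analysis for General Functions

Under Assumption 2.1, the quotient in (7) is a continuous function of the stepsize. It tends to $1$ at zero, and its upper limit at infinity is at most $0$. Bracketing and bisection therefore place it in any prescribed open subinterval of $(0,1)$ after finitely many evaluations. This is a Goldstein line search [15].

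**Theorem 5.1** *Suppose that Assumption 2.1 holds and that $0<\delta_-\le\delta_k\le\delta_+<1$ for all $k$. Then Algorithm 3.1 satisfies*

$$\sum_k\|\mathbf g_k\|^2\le\frac{L_f\,(f(\mathbf x_1)-\inf f)}{\delta_-(1-\delta_+)}.$$

*In particular, it either stops at a stationary point or gives $\mathbf g_k\to0$.*

*Proof* Lipschitz continuity of the gradient, (7) and (9) imply

$$\alpha_k\ge\frac{2(1-\delta_k)q_k}{L_f}\ge\frac{2(1-\delta_+)}{L_f}.$$

Hence $f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\delta_-(1-\delta_+)\|\mathbf g_k\|^2/L_f$. Summing over $k$ proves the result. □

The iteration is not linear near a minimizer, even for a quadratic. We transfer the rates by compactness.

**Theorem 5.2** *In addition to the assumptions of Theorem 5.1, let $0<r<1$ and $\delta_k\to(1-r)/2$. Suppose that $\mathbf x_k\to\mathbf x^*$, that $f$ is twice continuously differentiable near $\mathbf x^*$, and that $\nabla^2f(\mathbf x^*)$ is positive definite with condition number at most $\kappa$. Then*

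$$\limsup_{k\to\infty}\|\mathbf x_k-\mathbf x^*\|^{1/k}\le\rho(\zeta,r,\kappa).$$

*Proof* Take $\mathbf x^*=0$ and $\mathbf A=\nabla^2f(0)$. Theorem 5.1 gives $\nabla f(0)=0$.

Let $\Phi$ be the map $(\mathbf x_k,\mathbf u_{k-1})\mapsto(\mathbf x_{k+1},\mathbf u_k)$ of Algorithm 3.1 for the quadratic with matrix $\mathbf A$. By Lemma 3.1 and (13), $\Phi$ is a continuous map of $(\mathbb R^n\setminus\{0\})\times\mathbb S^{n-1}$ into itself. It commutes with positive scalings of the first component.

For the given run, $\mathbf g_k=\mathbf A\mathbf x_k+o(\|\mathbf x_k\|)$. Taylor's theorem and (7) give

$$\alpha_k=-2(1-\delta_k)\frac{\mathbf g_k^T\mathbf d_k}{\mathbf d_k^T\mathbf A_k\mathbf d_k},\qquad \mathbf A_k\to\mathbf A.$$

The direction (6) is continuous in $(\mathbf g_k,\mathbf u_{k-1})$ for $\mathbf g_k\ne0$, and positively homogeneous in $\mathbf g_k$. Consequently,

$$\Big(\frac{\mathbf x_{k+1}}{\|\mathbf x_k\|},\mathbf u_k\Big)-\Phi\Big(\frac{\mathbf x_k}{\|\mathbf x_k\|},\mathbf u_{k-1}\Big)\to0. \tag{28}$$

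Fix $\varrho>\rho(\zeta,r,\kappa)$. We claim that there is $\bar N$ such that, for every large $k$, some $N\in\{1,\dots,\bar N\}$ satisfies $\|\mathbf x_{k+N}\|\le\varrho^N\|\mathbf x_k\|$.

Otherwise there are indices $k_j\to\infty$ with $\|\mathbf x_{k_j+N}\|>\varrho^N\|\mathbf x_{k_j}\|$ for $1\le N\le j$. We may assume that $(\mathbf x_{k_j}/\|\mathbf x_{k_j}\|,\mathbf u_{k_j-1})$ converges to some point $\mathbf p$. By (28) and induction on $N$, the first component of $\Phi^N(\mathbf p)$ is the limit of $\mathbf x_{k_j+N}/\|\mathbf x_{k_j}\|$. Its norm is thus at least $\varrho^N$ for every $N$, contrary to the definition of $\rho(\zeta,r,\kappa)$.

The ratios $\|\mathbf x_{k+1}\|/\|\mathbf x_k\|$ are bounded by (28). Applying the claim repeatedly therefore gives $\|\mathbf x_k\|=O(\varrho^k)$. □

For a strongly convex $C^2$ function with Lipschitz gradient, Theorem 5.1 ensures that $\mathbf x_k\to\mathbf x^*$. With $\zeta=1$, $r=r_*$ and $\delta_k\to(1-r_*)/2$, Theorems 4.1 and 5.2 then give a convergence factor of at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ from every starting point. Only a bound $\kappa$ on the condition number at the solution is needed. An incorrect bound does not affect global convergence.

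## 6 Conclusions

We have determined the worst-case order of convergence of the Kou–Dai restart direction on quadratics, when it is used at every iteration with a fixed relaxation and sufficient descent constant $1/2$. The value $\zeta=1/2$ is a threshold. Below it, the direction reduces the effective condition number by the factor $1-2\zeta$. At the threshold, the iteration count is of order $\kappa^{2/3}$, and above it the count has the optimal order $\sqrt\kappa$. For $\zeta=1$, the method obeys Young's formula for arbitrary positive definite matrices.

These results concern the restart direction itself and do not give a rate for the full modified SSML-BFGS method. The accelerated regimes use an Armijo constant that tends to zero as $\kappa$ grows, unlike the value $0.1$ suggested in [1]. Our lower-bound runs use a prescribed previous direction $\mathbf u_0$, whereas the upper bounds hold for every $\mathbf u_0$. For nonquadratic functions, the accelerated rates are asymptotic and count iterations, not function evaluations. We have made no numerical comparison.

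Two questions remain for $1/2<\zeta<1$. One is the exact constant in Theorem 4.4(iii). The other is whether the order $\sqrt\kappa$ survives when the cap in (6) is removed.
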